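\documentclass[pre,onecolumn,floatfix]{revtex4}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Chaos with Memory Loss near Zero-Sum Games\\ Whose Equilibria Mix Three or More Actions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Two reinforcement learners with memory loss converge in every zero-sum game. For agents with equal adaptation and memory loss rates, we ask whether this stability survives a small change of payoffs, uniformly in the memory loss rate. It does if the zero-sum game has a unique equilibrium that uses at most two actions per agent. It fails for every zero-sum game with an equilibrium in which each agent uses at least three actions: arbitrarily close to such a game there are open sets of games and small memory loss rates with positive topological entropy. If each agent uses at least $n_0\ell+3$ actions, where $n_0$ is an absolute constant, there are such open sets with a chaotic attractor near which every trajectory has $\ell$ exponentially growing directions. The chaotic sets that we construct are small and coexist with a stable rest point. The proofs rest on the fact that small non-zero-sum perturbations of a generic zero-sum game can impose any volume-preserving Lotka-Volterra interaction on its oscillation modes.
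\end{abstract}

\maketitle

\section{Introduction}

Sato, Akiyama, and Crutchfield \cite{SAC} described collective adaptation by differential equations in which reinforcement competes with memory loss. Their simulations of Rock-Scissors-Paper found chaotic attractors in games that are not far from zero-sum. They attributed this to a horseshoe formed jointly by adaptation and forgetting. They also expected such behavior to occur broadly, to be marked by positive metric entropy, and to become more important in higher dimensions.

The rigorous theory has mostly pointed the other way. In a zero-sum game any amount of memory loss drives the agents to a unique rest point. Real interactions are at best approximately zero-sum, however. So one wants to know which zero-sum games are surrounded by convergent games, and which lie on the border of chaos.

Here we answer this for all zero-sum games with a unique equilibrium, of any size. The answer depends only on the number of actions used in equilibrium. With one or two, all nearby games converge at every memory loss rate. With three or more, there are horseshoes in arbitrarily close games at small memory loss rates. With sufficiently many, there are robust chaotic attractors whose number of unstable directions is proportional to the number of actions used. The two statements about chaos need no symmetry, genericity, or uniqueness assumption on the zero-sum game.

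\subsection{Related Work}

The model and the numerical evidence for chaos come from Refs.~\cite{SAF,SC,SAC}. Convergence in zero-sum games is proved in Refs.~\cite{HH,LC,LPS}, and our convergence proof combines Lyapunov functions of the kinds used there. For nearly zero-sum games, Ref.~\cite{HBP} confines trajectories to a neighborhood of an equilibrium. We show how complicated the motion in such a neighborhood can be.

Earlier proofs of chaos concern particular games. They include fictitious play in a family of $3\times3$ games \cite{vSS}, examples of polymatrix replicator equations \cite{ADP}, and discrete-time learning in congestion games \cite{Biel}. Ref.~\cite{AFP} designs games whose replicator dynamics imitates a given flow. For large random games, chaos has been studied by simulation and statistical mechanics \cite{GF,CG}. In our setting the game is given, and we may change it only by an arbitrarily small amount.

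We borrow three ideas. Hofbauer \cite{Hof96} used volume preservation and normal forms to study bimatrix games near an interior equilibrium. Our horseshoe arises from Sandstede's orbit flip bifurcation \cite{Sand,HS}. Kozlov and Vakulenko \cite{KV} built chaotic Lotka-Volterra systems by approximating vector fields with sums of functions of linear forms. Their chaos lives on the level sets of first integrals, whereas we need it to attract a full neighborhood.

\subsection{Synopsis}

Near equilibrium a zero-sum collective is a set of nonlinear oscillators. A small departure from the zero-sum condition lets each oscillator amplify or damp the others, and we show that these couplings can be chosen freely. We then lock two oscillators in a high-order resonance. The locked pair can carry a horseshoe by itself. Alternatively, it can act as a stable pump that offsets memory loss in all the other oscillators, whose intensities then follow a Lotka-Volterra system of our choice.

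Section~\ref{sec:dyn} states the results. Section~\ref{sec:modes} derives the reduced equations, and Sec.~\ref{sec:chaos} uses them to prove the two theorems on chaos. The appendices contain the convergence proof and the proofs of the lemmas.

\section{Dynamics near a Zero-Sum Interaction}
\label{sec:dyn}

\subsection{Two Agents with Memory Loss}

Agents $X$ and $Y$ have $N$ and $M$ actions. Their payoff matrices $A$ and $B$ have sizes $N\times M$ and $M\times N$. We set both adaptation rates to one and give both agents the memory loss rate $\alpha>0$. The memories $Q^X,Q^Y$ and choice distributions $x,y$ obey
\begin{equation}
\dot Q^X=Ay-\alpha Q^X,\qquad \dot Q^Y=Bx-\alpha Q^Y,\qquad
x_i\propto e^{Q^X_i},\qquad y_j\propto e^{Q^Y_j}.
\label{eq:model}
\end{equation}
These are the static-environment equations of Ref.~\cite{SAC}. The state space is the \emph{information space} of memories modulo additive constants. It corresponds to the interior of the product of the two simplices, so every set constructed below is interior.

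The game is zero-sum when $B=-A^T$. We use the following classical facts \cite{BKS}. Almost every zero-sum game has a unique equilibrium. When the equilibrium is unique, both agents use the same number $n$ of actions, the unused actions are strictly worse, and the $n\times n$ block of used actions has rank $n-1$ once the value of the game is subtracted.

\subsection{Stability and Chaos}

Fix a zero-sum game $(A_0,-A_0^T)$. Call $(A,B)$ \emph{$\epsilon$-close} to it if all entries of $A-A_0$ and $B+A_0^T$ have modulus less than $\epsilon$. We say that a behavior \emph{occurs near $A_0$} if, for every $\epsilon>0$, it holds on a nonempty open set of triples $(A,B,\alpha)$ with $(A,B)$ $\epsilon$-close and $0<\alpha<\epsilon$.

\begin{theorem}\label{thm:conv}
Suppose that $A_0$ has a unique equilibrium, in which each agent uses at most two actions. There is an $\epsilon>0$ such that, for every $\epsilon$-close game and every $\alpha>0$, all trajectories of Eqs.~(\ref{eq:model}) converge to a single rest point.
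\end{theorem}

\begin{theorem}\label{thm:horse}
Suppose that $A_0$ has an equilibrium in which each agent uses at least three actions. Then a compact invariant set of positive topological entropy occurs near $A_0$.
\end{theorem}

\begin{theorem}\label{thm:attr}
There is an absolute constant $n_0$ with the following property. Let $\ell\ge1$ be an integer, and suppose that $A_0$ has an equilibrium in which each agent uses at least $n_0\ell+3$ actions. Then the following occurs near $A_0$. Some time-$T$ map of the flow sends a nonempty compact set $U$ into its interior, and:
\begin{enumerate}
\item[(i)] at every point of $U$ there is an $\ell$-dimensional space of tangent vectors that grow exponentially, at a uniform rate;
\item[(ii)] for Lebesgue almost every initial state in $U$, every limit of the empirical measures of the trajectory has positive metric entropy.
\end{enumerate}
\end{theorem}

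Theorems~\ref{thm:conv} and~\ref{thm:horse} give a sharp dichotomy for games with a unique equilibrium. Theorem~\ref{thm:conv} is proved in App.~\ref{app:conv}. The sets in Theorem~\ref{thm:horse} need not attract, and we do not compute $n_0$.

\section{Modes, Intensities, and Resonance}
\label{sec:modes}

\subsection{Modes in Information Space}

To prove Theorems~\ref{thm:horse} and~\ref{thm:attr} we may replace $A_0$ by any sufficiently close zero-sum game. Let $(p,q)$ be the given equilibrium, with supports of sizes $n_1\le n_2$, say, and subtract the value. Lower the unused rows slightly. Perturb the block of used actions to rank $n_1-1$, keeping $p$ and $q$ as null vectors. Then $p$ is the only optimal strategy of $X$. Optimal strategies are upper semicontinuous, so almost every nearby game has a unique equilibrium with $n\ge n_1$ actions per agent. We take such a game and call its equilibrium $(p,q)$ again. Until Sec.~\ref{sec:passive} we delete the unused actions. Put $d=n-1$.

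Write $\langle\cdot\rangle$ for the mean under $p$ or $q$. Choose a basis $\xi_1,\dots,\xi_d$ of the mean-zero functions on the actions of $X$. Let $\xi^k$ be the dual basis of mean-zero functions, $\langle\xi^k\xi_l\rangle=\delta_{kl}$. Define $\eta_k$ and $\eta^k$ likewise for $Y$. Given frequencies $\omega_k>0$, consider the game
\begin{equation}
A=\sum_k\omega_k\,\xi_k(\eta^k)^T+\alpha(\log p)\mathbf 1^T,\qquad
B=-\sum_k\omega_k\,\eta_k(\xi^k)^T+\alpha(\log q)\mathbf 1^T .
\label{eq:game}
\end{equation}
Introduce coordinates by $x\propto p\,e^{u}$ and $y\propto q\,e^{v}$, where $u=\sum u_k\xi_k$ and $v=\sum v_k\eta_k$. Equations~(\ref{eq:model}) become
\begin{equation}
\begin{aligned}
\dot u_k&=\omega_k\,\eta^k\!\cdot y-\alpha u_k
 =\omega_k\Big(v_k+\tfrac12\sum_{l,j}G_{k;lj}v_lv_j+\cdots\Big)-\alpha u_k,\\
\dot v_k&=-\omega_k\,\xi^k\!\cdot x-\alpha v_k
 =-\omega_k\Big(u_k+\tfrac12\sum_{l,j}F_{k;lj}u_lu_j+\cdots\Big)-\alpha v_k,
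\end{aligned}
\label{eq:modal}
\end{equation}
with $F_{k;lj}=\langle\xi^k\xi_l\xi_j\rangle$ and $G_{k;lj}=\langle\eta^k\eta_l\eta_j\rangle$.

We call $(p,q,\xi,\eta)$ a \emph{frame} when both bases are orthonormal. The singular value decomposition shows that our zero-sum game has the form (\ref{eq:game}), with $\alpha=0$, for some frame. Its dynamics is Hamiltonian \cite{Hof96}: $\dot u_k=\omega_k\partial E/\partial v_k$ and $\dot v_k=-\omega_k\partial E/\partial u_k$, where
\[
E=D(p\|x)+D(q\|y)=\log\langle e^u\rangle+\log\langle e^v\rangle
\]
and $D$ is the relative entropy. The \emph{intensity} $I_k$ and phase $\phi_k$ of mode $k$ are defined by $u_k+iv_k=\sqrt{2\omega_kI_k}\,e^{-i\phi_k}$. We keep these names after changing to normal form coordinates.

\subsection{Interaction between Modes}

To leave the zero-sum class, replace the bases of a frame by $\xi_k+\sum_lS_{kl}\xi_l$ and $\eta_k+\sum_lS'_{kl}\eta_l$. Here $S$ and $S'$ are small symmetric matrices with zero diagonal. Suppose that $\omega$ satisfies no integer relation of order at most four. For $\alpha=0$ the cubic normal form then gives
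\[
\dot I_k=I_k\,(cI)_k
\]
for a real matrix $c$, which vanishes when $S=S'=0$.

\begin{lemma}\label{lem:control}
The matrix $c$ satisfies
\begin{equation}
c_{ll}+\sum_{k=1}^d c_{kl}=0,\qquad l=1,\dots,d .
\label{eq:div}
\end{equation}
For each such $\omega$ and an open dense set of frames, $(S,S')\mapsto(c_{kl})_{k\ne l}$ is a local diffeomorphism at zero.
\end{lemma}

The proof is in App.~\ref{app:control}. Equation~(\ref{eq:div}) expresses volume preservation, and by the lemma it is the only restriction on small $c$. With two actions there is a single mode, and it forces $c=0$.

\subsection{A Resonant Pair}

Move $\omega$ slightly so that its integer relations are exactly the multiples of one vector
\[
m=(m_1,m_2,0,\dots,0),\qquad m\cdot\omega=0,\qquad r=|m_1|+|m_2|\ge5 .
\]
The Birkhoff normal form of $E$ is then
\[
E=\omega\cdot I+\tfrac12 I\cdot\mathcal T I+\cdots
 +h_m I_1^{|m_1|/2}I_2^{|m_2|/2}\cos\theta+\cdots,
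\]
where $\theta=m\cdot\phi+\text{const}$ and $h_m\ge0$. The displayed cosine is the lowest term that depends on the phases. Put $\nu=\mathcal Tm$.

\begin{lemma}\label{lem:res}
For an open dense set of frames, $h_m\neq0$, $\ \nu\cdot m\ne0$, and $\nu_1/\omega_1+\nu_2/\omega_2\neq0$.
\end{lemma}

The proof is in App.~\ref{app:res}. Move the frame slightly so that both lemmas apply. Our small parameters are now $c$, subject to Eq.~(\ref{eq:div}), the rate $\alpha$, and a detuning of $\omega_1$.

We normalize Eqs.~(\ref{eq:modal}) up to a large order, to be fixed in Sec.~\ref{sec:passive}. That is, we remove all monomials that are nonresonant at zero detuning. The change of coordinates depends smoothly on the parameters, and we choose it symplectic when $c=0$ and $\alpha=0$. Apart from the remainder, the equations for $I$ and $\theta$ close. Where $|I|=O(\rho)$ and $I_1,I_2$ are comparable to $\rho$, they read
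\begin{equation}
\begin{aligned}
\dot I_k&=I_kR_k(I)+m_kh_mI_1^{|m_1|/2}I_2^{|m_2|/2}\sin\theta+o(\rho^{r/2}),&&k=1,2,\\
\dot I_k&=I_k\big[R_k(I)+O(\rho^{r/2})\big],&&k\ge3,\\
\dot\theta&=\Omega(I)+O(\rho^{r/2-1}).
\end{aligned}
\label{eq:nf}
\end{equation}
The polynomials $R_k$ and $\Omega$ collect the terms independent of $\theta$. Since $R_k$ vanishes in the Hamiltonian case,
\[
R_k(I)=-2\alpha+(cI)_k+O(\alpha|I|+|c||I|^2),\qquad
\Omega(0)=m\cdot\omega,\qquad\nabla\Omega=\nu+o(1).
\]
These estimates hold as $\rho$ and the parameters tend to zero, together with derivatives in $\theta$ and $I/\rho$.

Choose constants $a,\kappa>0$ and a matrix $C$ satisfying Eq.~(\ref{eq:div}). Set
\[
I^*=\Big(\frac1{\omega_1},\frac\kappa{\omega_2},0,\dots,0\Big),\qquad
\sigma^2=h_m(\rho I_1^*)^{|m_1|/2}(\rho I_2^*)^{|m_2|/2},\qquad s=\sigma/\rho .
\]
Because $r\ge5$, both $\sigma$ and $s$ tend to zero as powers of $\rho$. We take
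\[
\alpha=\sigma a,\qquad c=sC,\qquad I=\rho I^*+\sigma(J,w),\qquad\tau=\sigma t,
\]
where $J=(J_1,J_2)$ and $w=(w_3,\dots,w_d)$. As $\rho\to0$, the game (\ref{eq:game}) tends to the zero-sum game and $\alpha\to0$.

Call mode $k$ \emph{balanced} if $(CI^*)_k=2a$. Modes 1 and 2 will always be balanced. Given constants $b_k$, we correct $C$ by $o(1)$ and $\omega_1$ by $O(\rho)$ so that, exactly,
\[
\Omega(\rho I^*)=0,\qquad R_k(\rho I^*)=\sigma s\,b_k\quad\text{for balanced }k .
\]
The implicit function theorem permits this. Indeed, $R_k(\rho I^*)/\sigma$ converges in $C^1$ to $(CI^*)_k-2a$. For $k\ge3$ this is adjusted by $C_{k1}$. For $k=1,2$ it is adjusted by $C_{12}I_2^*$ and $C_{21}I_1^*$, with Jacobian determinant $3/4$ by Eq.~(\ref{eq:div}).

With primes denoting $d/d\tau$, Eqs.~(\ref{eq:nf}) become
\begin{equation}
\theta'=\nu\cdot(J,w)+o(1),\qquad
J_k'=I_k^*\big[b_k+(C(J,w))_k\big]+m_k\sin\theta+o(1)
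\label{eq:pair}
\end{equation}
for the resonant pair, and
\begin{equation}
w_k'=\begin{cases}
s\,w_k\big[b_k+(C(J,w))_k+o(1)\big],&k\text{ balanced},\\[2pt]
\big[(CI^*)_k-2a\big]w_k+o(1),&\text{otherwise}.
\end{cases}
\label{eq:weak}
\end{equation}
The errors tend to zero in $C^1$ on compact sets. We write $\Gamma=(I_k^*C_{kl})_{k,l\le2}$ for the matrix acting on $J$ in Eqs.~(\ref{eq:pair}). Balance of the first two modes means $\Gamma I^*=2aI^*$.

\subsection{The Remaining Variables}
\label{sec:passive}

We now restore the $d-1$ phases complementary to $\theta$ and the unused actions. We call these variables \emph{passive}.

The phases enter Eqs.~(\ref{eq:pair}) and (\ref{eq:weak}) only through the remainder of the normal form. By raising the order we make this smaller than any prescribed power of $\rho$. The bound is uniform for bounded $w$, and it includes derivatives when the $w_k$ stay away from zero.

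For an unused action $i$ of $X$, put $L_i=Q^X_i-p\cdot Q^X$. Then
\[
\dot L_i=(Ay)_i-p\cdot Ay-\alpha L_i .
\]
Near equilibrium the payoff difference lies in a fixed interval $[-c_1,-c_2]$, with $c_2>0$. So $L_i$ is trapped in $[-2c_1/\alpha,-c_2/(2\alpha)]$. There its effect on the other equations, with derivatives, is exponentially small in $1/\alpha$. The same holds for $Y$.

Thus Eqs.~(\ref{eq:pair}) and (\ref{eq:weak}) hold for the full dynamics. We also need the variational equations when all $w_k$ stay away from zero. In the slow time $s\tau$, the derivatives of the passive velocities are $O(\rho^{-j})$, with $j$ independent of the order of the normal form. Give variations of the phases the weight $\rho^{j+1}$ and variations of the $L_i$ the weight $\rho^{2j+2}$. Then fix the order large enough. In this weighted norm the passive variations enter the other variational equations with coefficients $o(1)$. Their own equations are
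\begin{equation}
\frac{d\,\delta\phi}{d(s\tau)}=o(1)|\delta|,\qquad
\frac{d\,\delta L_i}{d(s\tau)}=-\frac as\,\delta L_i+o(1)|\delta|,
\label{eq:passive}
\end{equation}
where $|\delta|$ is the norm of the whole variation.

\section{Chaotic Adaptation}
\label{sec:chaos}

\subsection{Three or More Actions: Horseshoes}

The resonant pair will reduce to a pendulum with a feedback torque.

\begin{lemma}\label{lem:pend}
Consider, with $\theta\in\mathbb R/2\pi\mathbb Z$,
\begin{equation}
\theta''+\gamma\theta'+\sin\theta=K,\qquad K'=g\,(K-K_*)+\chi\,\theta' .
\label{eq:pend}
\end{equation}
There are arbitrarily small $\gamma_0>0$ with the following property. If $\gamma$ and $g$ are smooth functions of $\chi$ with $\gamma(0)=3g(0)=\gamma_0$, then the flow has a hyperbolic horseshoe for some $K_*$ and some arbitrarily small $\chi$.
\end{lemma}

The proof is in App.~\ref{app:pend}.

\emph{Proof of Theorem~\ref{thm:horse}.} Take
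\[
(C_{kl}I_l^*)_{k,l\le2}=2a\begin{pmatrix}-1&2\\2&-1\end{pmatrix},
\]
and let all other entries of $C$ vanish. Equation~(\ref{eq:div}) holds, and modes 1 and 2 are balanced. The other modes satisfy $w_k'=-2aw_k+o(1)$.

Consider the limit of Eqs.~(\ref{eq:pair}) at $w=0$. Since $\nu\cdot m\neq0=\omega\cdot m$, we can use $P=\nu_1J_1+\nu_2J_2=\theta'$ and $K=\omega_1J_1+\omega_2J_2$ as coordinates. We find
\[
K'=2a\big[(2\kappa-1)\omega_1J_1+(2/\kappa-1)\omega_2J_2\big]+\text{const}.
\]
Evaluating at $J=m$ shows that the coefficient of $P$ here is a nonzero multiple of $\kappa-1/\kappa$. It has a simple zero at $\kappa=1$.

At $\kappa=1$ the coefficient of $K$ in $K'$ is $2a$. The relations $\operatorname{tr}\Gamma=-4a$ and $\Gamma I^*=2aI^*$ then give
\[
P'=-6aP+4a(\nu\cdot I^*)K+(\nu\cdot m)\sin\theta+\text{const}.
\]
By Lemma~\ref{lem:res}, $\nu\cdot I^*\ne0$. The two constants are arbitrary, since $b_1$ and $b_2$ are. After rescaling $K$ and time, and shifting $\theta$ by $\pi$ if necessary, we obtain Eqs.~(\ref{eq:pend}). The parameter $\chi$ is a local coordinate for $\kappa$ near 1, and $\gamma(0)=3g(0)=6a|\nu\cdot m|^{-1/2}$. Fix $a,\kappa,b_1,b_2$ so that there is a horseshoe.

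The horseshoe supplies two disjoint rectangles in a transversal and a return map that stretches each across both, with room to spare. Fix a small $\varepsilon>0$. For small $\rho$, the conditions $w_k\le\varepsilon$ and the bounds on the $L_i$ are preserved in forward time. The velocity of $(\theta,J)$ then differs from the limit field by $O(\varepsilon)+o(1)$. Hence the full flow has a continuous return map over each rectangle, whose projection is uniformly close to that of the limit flow.

Any path whose projection crosses one rectangle therefore has an image containing subpaths that cross each of the two. By induction and compactness, every sequence of rectangles is followed by a trajectory. Return times are bounded, and different sequences give separated trajectories. These trajectories stay in a compact set, whose maximal invariant subset therefore has positive topological entropy. For fixed $\rho$, all the conditions used are open in $(A,B,\alpha)$. \hfill$\Box$

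\subsection{Many Actions: Chaotic Attractors}

We need a notion of chaos that tolerates neutral directions. A flow has an \emph{expanding trap of index $\ell$} if some time-$T$ map $\Phi$ sends a nonempty compact set $U$ into its interior, and the following holds. There are a continuous splitting of the tangent bundle over $U$, with components $\zeta^+$ of dimension $\ell$ and $\zeta^-$, and continuous norms, such that
\begin{equation}
|\bar\zeta^+|>4|\zeta^+|-|\zeta^-|,\qquad
|\bar\zeta^-|<2\max(|\zeta^+|,|\zeta^-|)
\label{eq:trap}
\end{equation}
for all $\zeta\ne0$, where $\bar\zeta=D\Phi\,\zeta$. The splitting need not be invariant.

This property is open in the $C^1$ topology on $\Phi$. Using maximum norms, we see that a product of $\ell$ copies of a trap of index one has index $\ell$. We may also adjoin constant phases or contracting variables to $\zeta^-$.

The cone $|\zeta^-|\le|\zeta^+|$ is strictly invariant, and $\Phi$ expands its vectors by a factor greater than 3. This gives part (i) of Theorem~\ref{thm:attr}. It also gives the attractor $\bigcap_j\Phi^j(U)$ a dominated splitting with a uniformly expanded bundle $E^u$. For such an attractor, a theorem of Crovisier, Yang, and Zhang \cite{CYZ} states that every empirical limit measure $\mu$ of Lebesgue almost every point in the basin has entropy at least $\int\log|\det D\Phi|_{E^u}|\,d\mu$. This gives part (ii). So it suffices to construct an expanding trap. We use two lemmas, proved in App.~\ref{app:lv}.

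\begin{lemma}\label{lem:fast}
Consider $\dot w=V(w,f)+o(1)$ and $s\dot f=Z(w,f)+o(1)$, with $V,Z$ smooth and errors tending to zero in $C^1$ as $s\to0$. Suppose that $Z(w,h(w))=0$ on an open set of $w$, and that all eigenvalues of $\partial_fZ$ there have negative real part. If $\dot w=V(w,h(w))$ has an expanding trap within that set, then for small $s$ the full system has one of the same index. This remains true in the presence of passive variables as in Sec.~\ref{sec:passive}.
\end{lemma}

\begin{lemma}\label{lem:lv}
In some dimension $n_0$ there is a Lotka-Volterra system $\dot w_k=w_k[b_k+(\tilde Cw)_k]$ with an expanding trap of index one in the open positive orthant.
\end{lemma}

\emph{Proof of Theorem~\ref{thm:attr}.} We have $d-2\ge n_0\ell$. Take $\ell$ copies of the system in Lemma~\ref{lem:lv}, and add uncoupled logistic equations. This gives a Lotka-Volterra system $(b,\tilde C)$ in the variables $w_3,\dots,w_d$ with a trap of index $\ell$. Multiplying $b$ and $w$ by a common positive factor only rescales time. So we can place the trap as close to $w=0$ as we like, without changing $\tilde C$.

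\emph{The pump.} Fix $\kappa\ne1$ with $\nu\cdot I^*\ne0$. In this paragraph vectors are restricted to their first two components. Let $e\ne0$ be orthogonal to $\nu$. Then $I^*$ and $e$ form a basis, and $\omega\cdot e\ne0$ because $\nu\cdot m\neq0$. Define $\Gamma$ by
\[
\Gamma I^*=2aI^*,\qquad \Gamma e=-2a(d+1)e+a\lambda I^*,
\]
with $\lambda$ chosen so that $\omega\cdot\Gamma e=-ad\;\omega\cdot e$. Its trace is $-2ad$. Set $b_1=b_2=0$. At $w=0$ the limit of Eqs.~(\ref{eq:pair}) has a rest point with $J=0$, $\theta\in\{0,\pi\}$, and $(\nu\cdot m)\cos\theta<0$. For $a=0$ its eigenvalues are $0$ and $\pm i|\nu\cdot m|^{1/2}$. The zero eigenvalue has right eigenvector $(0,e)$ and left eigenvector $(0,\omega)$, so it moves to $-ad+O(a^2)$. By the trace, the other two have real part $-ad/2+O(a^2)$. Fix $a$ so small that the rest point is linearly stable.

\emph{The first two columns of $C$.} We want all modes to be balanced, that is, $C_{k1}I_1^*+C_{k2}I_2^*=2a$ for $k\ge3$. Equation~(\ref{eq:div}) prescribes $\sum_{k\ge3}C_{kl}I_l^*$ for $l=1,2$. These row and column sums can be realized provided their totals agree:
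\[
2a(d-2)=-\operatorname{tr}\Gamma-4a .
\]
This holds by our choice of $\Gamma$.

\emph{The other columns.} For $l\ge3$ we impose $C_{1l}+\kappa C_{2l}=0$. Since $\kappa\ne1$, this and Eq.~(\ref{eq:div}) determine $C_{1l}$ and $C_{2l}$ for any choice of the block $(C_{kl})_{k,l\ge3}$. For small fixed $w$ the stable rest point persists. The conditions $\theta'=0$ and $\omega_1J_1'+\omega_2J_2'=0$ show that it satisfies
\[
\nu\cdot(J,w)=0,\qquad\omega\cdot\Gamma J=0 .
\]
As $\omega\cdot\Gamma e\ne0$, these equations give $J=\Lambda w$, where $\Lambda$ does not depend on the free block. We may therefore set
\[
C_{kl}=\tilde C_{kl}-C_{k1}\Lambda_{1l}-C_{k2}\Lambda_{2l},\qquad k,l\ge3 .
\]

In the time $s\tau$, Eqs.~(\ref{eq:pair}) and (\ref{eq:weak}) now have the form required by Lemma~\ref{lem:fast}, with $f=(\theta,J)$. The reduced equation is the Lotka-Volterra system $(b,\tilde C)$. Place its trap so close to $w=0$ that the fast rest point is stable along all its trajectories. For small $\rho$, Lemma~\ref{lem:fast} gives Eqs.~(\ref{eq:model}) an expanding trap of index $\ell$. It persists on an open set of $(A,B,\alpha)$. \hfill$\Box$

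\section{Concluding Remarks}

Memory loss stabilizes every zero-sum interaction. For games with a unique equilibrium, we showed that this stability is robust, uniformly in the memory loss rate, exactly when at most two actions per agent are used. The horseshoe proposed in Ref.~\cite{SAC} does not depend on the symmetry of Rock-Scissors-Paper. It is available near every zero-sum game whose equilibrium mixes three actions on each side. With many actions one also finds high-dimensional chaos that attracts an open set of initial states and has positive metric entropy.

Our construction is local. The chaotic sets lie close to a rest point that remains linearly stable, and we give no lower bound on the size of their basins or of the parameter sets. In particular, we do not claim that most nearly zero-sum games are chaotic. Two questions remain: how common these attractors are, and whether three equilibrium actions always suffice for an attractor as well as a horseshoe.

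\appendix

\section{Convergence}
\label{app:conv}

We prove Theorem~\ref{thm:conv}. Let $\bar x$ and $\bar y$ be distributions solving $\dot{\bar x}=\alpha(x-\bar x)$ and $\dot{\bar y}=\alpha(y-\bar y)$. Then $\alpha Q^X-A\bar y\to0$ and $\alpha Q^Y-B\bar x\to0$. The function $W=\log\sum_ie^{Q_i^X}+\log\sum_je^{Q_j^Y}$ satisfies
\[
\dot W=x\cdot(A+B^T)y-\alpha W+\alpha\,[H(x)+H(y)],
\]
where $H$ is the Shannon entropy. Since $W\ge\max Q^X+\max Q^Y$, it follows that
\[
\limsup_{t\to\infty}\Big[\max_i(A_0\bar y)_i-\min_j(A_0^T\bar x)_j\Big]\le4\epsilon+\alpha\log(NM).
\]
The bracket vanishes only at the equilibrium. So, for small $\epsilon$ and $\alpha\le\alpha_0$, the averages eventually stay close to it. Every unused action then has probability at most $e^{-c_0/\alpha}$, where $c_0>0$ depends only on $A_0$.

Brouwer's theorem gives a rest point $(x^*,y^*)$, which obeys the same bound. Put $\Delta=(x-x^*,y-y^*)$, and let $\Delta_0$ be its part on the unused actions. For $k\in[1/2,2]$, the function $V=kD(x^*\|x)+D(y^*\|y)$ satisfies
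\[
\dot V=(x-x^*)\cdot(kA+B^T)(y-y^*)
-\alpha\Big[k(x-x^*)\cdot\log\frac{x}{x^*}+(y-y^*)\cdot\log\frac y{y^*}\Big].
\]
We can choose $k$ so that $kA+B^T$ has the form $r_i+r'_j$ on the block of used actions. This is automatic for a $1\times1$ block. For a $2\times2$ block it is one linear equation. Its solution is close to 1, because uniqueness of the equilibrium makes the combination $a_{11}-a_{12}-a_{21}+a_{22}$ nonzero for $A_0$. Matrices of the form $r_i+r_j'$ do not contribute to $\dot V$. So the first term is at most $C_0|\Delta||\Delta_0|$, for a constant $C_0$.

Now use $(x_i-x_i^*)\log(x_i/x_i^*)\ge(x_i-x_i^*)^2/\max(x_i,x_i^*)$. The bracket in $\dot V$ is eventually at least
\[
\tfrac12\max\big(|\Delta|^2,\;e^{c_0/\alpha}|\Delta_0|^2\big)
\ge\tfrac14|\Delta|^2+\tfrac14e^{c_0/2\alpha}|\Delta||\Delta_0| .
\]
After decreasing $\alpha_0$, we get $\dot V\le-\alpha|\Delta|^2/4$ for large $t$ whenever $\alpha\le\alpha_0$. For $\alpha\ge\alpha_0$ take $k=1$. The first term is then $O(\epsilon|\Delta|^2)$, and the same inequality holds after decreasing $\epsilon$. Since $V\ge0$ and $\dot\Delta$ is bounded, $\Delta\to0$. \hfill$\Box$

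\section{Interaction Coefficients}
\label{app:control}

We prove Lemma~\ref{lem:control}. For $\alpha=0$, Eqs.~(\ref{eq:modal}) are divergence free. In normal form coordinates the divergence is therefore the time derivative of a smooth function. The normal form has no quadratic terms, so the quadratic part of this derivative has zero phase average. That average is $\sum_k\partial[I_k(cI)_k]/\partial I_k$, which gives Eq.~(\ref{eq:div}).

For $k\ne l$, the number $c_{kl}I_l/2$ is the growth rate, to first order in $I_l$, of an infinitesimal mode $k$ in the presence of mode $l$. Linearize about $u_l+iv_l=Re^{-i\omega_lt}$, where $R^2=2\omega_lI_l$. Put $z_j^\sigma=\delta u_j+i\sigma\,\delta v_j$, where in this appendix $\sigma,\sigma',\tau=\pm1$. Then
\[
\dot z_j^\sigma=-i\sigma\omega_jz_j^\sigma
-\frac{\omega_jR}4\sum_{k,\sigma',\tau}e^{-i\tau\omega_lt}
\big(\tau\sigma'G_{j;lk}+i\sigma F_{j;lk}\big)z_k^{\sigma'}+O(R^2).
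\]
The $O(R^2)$ coefficients couple only $\delta u$ to $\delta v$ and conversely. Their diagonal blocks have zero trace, so at this order they change frequencies only.

The growth rate thus comes from the second-order path $(k,+)\to(j,\sigma)\to(k,+)$. It equals
\[
\operatorname{Re}\sum_{j,\sigma,\tau}\frac{\omega_k\omega_jR^2}{16}\,
\frac{(\tau\sigma G_{k;lj}-iF_{k;lj})(-\tau G_{j;lk}-i\sigma F_{j;lk})}
{i(\sigma\omega_j-\omega_k-\tau\omega_l)} .
\]
Summing over $\tau$, we obtain
\[
c_{kl}=\sum_jW_{klj}\big(F_{k;lj}G_{j;lk}-G_{k;lj}F_{j;lk}\big),\qquad
W_{klj}=\frac12\sum_\pm\frac{\omega_k\omega_j\omega_l^2}{(\omega_j\pm\omega_k)^2-\omega_l^2}.
\]
In particular, $W_{kll}=\omega_k\omega_l^3/(\omega_k^2-4\omega_l^2)\ne0$.

For a frame, let $f_{klj}=\langle\xi_k\xi_l\xi_j\rangle$ and $g_{klj}=\langle\eta_k\eta_l\eta_j\rangle$. Let $f^l$ and $g^l$ be the symmetric matrices obtained by fixing one index at $l$. To first order, the perturbed dual basis differs from the perturbed basis by $-2\sum_iS_{ki}\xi_i$. Hence $F_{k;lj}-F_{j;lk}=-2[S,f^l]_{kj}$ to first order, and likewise for $G$. The derivative of our map is therefore
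\begin{equation}
\delta c_{kl}=-2\sum_jW_{klj}\Big(g_{klj}[S,f^l]_{kj}-f_{klj}[S',g^l]_{kj}\Big).
\label{eq:dc}
\end{equation}
It acts between spaces of dimension $d(d-1)$. Its determinant is analytic on the manifold of frames, whose components differ by sign changes of basis vectors. So one invertible example, with arbitrary signs, suffices.

Choose the orthonormal basis in which $\xi_k$ vanishes on the actions $i<k$, equals $t_k\ne0$ on action $k$, and equals $a_k\ne0$ on the actions $i>k$. Then $\xi_i\xi_l=a_i\xi_l$ for $i<l$. It follows that $f$ vanishes when its three indices are distinct, and
\[
f_{ill}=a_i\ \ (i<l),\qquad f_{lll}=t_l+a_l,\qquad f_{ill}=0\ \ (i>l).
\]
Use the same kind of basis for $\eta$, with the modes numbered in the reverse order. For $k>l$ we then have $f_{kll}=0$ and $g_{kll}\ne0$. Only $j=l$ contributes to Eq.~(\ref{eq:dc}), and
\[
\delta c_{kl}=-2W_{kll}\,g_{kll}\Big(t_lS_{kl}+\sum_{i<l}a_iS_{ki}\Big).
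\]
This is an invertible triangular system for $S$. Symmetrically, the entries with $k<l$ form an invertible triangular system for $S'$. \hfill$\Box$

\section{Twist and Resonance}
\label{app:res}

We prove Lemma~\ref{lem:res}. For fixed $\omega$, the quantities $h_m^2$, $\nu\cdot m$, and $\nu_1/\omega_1+\nu_2/\omega_2$ are analytic in the frame. Rescaling $(u,v)$ multiplies them by nonzero constants. It therefore suffices to show that they are nonzero for a rescaled limit of frames. The signs of the basis vectors will play no role.

Let $p_k=\varepsilon^2\pi_k$ for $k\le d$, with $\pi_k>0$ and $\pi_1\ne\pi_2$. There is an orthonormal basis with $\xi_k=\mathbf 1_k/\sqrt{p_k}+O(\varepsilon)$, where $\mathbf 1_k$ is the indicator of action $k$. Keep $q$ and $\eta$ fixed. As $\varepsilon\to0$,
\[
\varepsilon^{-2}E(\varepsilon u,\varepsilon v)\to\sum_k\big[\tfrac12v_k^2+V_k(u_k)\big],\qquad
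V_k(u)=\pi_k\Big(e^{u/\sqrt{\pi_k}}-1-\frac u{\sqrt{\pi_k}}\Big),
\]
with all derivatives. After rescaling, each mode is the oscillator $\ddot u+e^u-1=0$. At small energy $h$ its frequency is $1-h/12+O(h^2)$. Thus $\mathcal T$ is diagonal, with entries $-\omega_k^2/(12\pi_k)$. This gives $\nu\cdot m<0$ and
\[
\frac{\nu_1}{\omega_1}+\frac{\nu_2}{\omega_2}=-\frac{m_1\omega_1}{12}\Big(\frac1{\pi_1}-\frac1{\pi_2}\Big)\ne0 .
\]

If the first Fourier coefficient of this oscillator is $z$, its $j$th is $k_jz^j$ to leading order. Here $k_1=1$. For $j\ge2$, the equation of motion shows that $(j^2-1)k_j$ is the coefficient of $z^j$ in $e^u-1-u$ with $u=\sum_ik_iz^i$. By induction, every $k_j$ is positive.

Now rotate $\xi_1$ and $\xi_2$ by a small angle $\vartheta$. To first order, the limit Hamiltonian changes by
\[
\vartheta\,\big[u_2V_1'(u_1)-u_1V_2'(u_2)\big].
\]
The first-order change of the resonant normal form is the resonant part of this expression, taken in the action-angle variables of the uncoupled oscillators. Since $V_k'(u_k)=-\ddot u_k/\omega_k^2$, the leading coefficient of the harmonic $m$ is a nonzero multiple of
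\[
\vartheta\,(m_1^2-m_2^2)\,k_{|m_1|}k_{|m_2|} .
\]
We have $|m_1|\ne|m_2|$, because $m$ is primitive and $r\ge5$. So $h_m\ne0$ for small $\vartheta\ne0$, and the other two inequalities persist. \hfill$\Box$

\section{The Pendulum with Feedback}
\label{app:pend}

We prove Lemma~\ref{lem:pend}. For $\chi=0$ the plane $K=K_*$ is invariant and carries a damped pendulum with constant torque. For small $\gamma$ there is a torque $K_h\sim4\gamma/\pi$, continuous in $\gamma$, at which the saddle has a homoclinic orbit $\theta_0(\tau)$ around the cylinder, with $\theta_0'>0$ \cite{LHM}. The eigenvalues of the saddle are $\lambda$, $-\lambda-\gamma$, and $g=\gamma/3$, where $\lambda\to1$ as $\gamma\to0$. Choose $\gamma_0$ so that $g<\lambda$ and $\lambda/\gamma$ is irrational. We work with parameters $(K_*,\chi)$ near $(K_h,0)$.

\emph{Local and global maps.} All integer relations among the eigenvalues are multiples of $\lambda+(-\lambda-\gamma)+3g=0$. Near a hyperbolic rest point, a smooth family of vector fields is $C^k$-equivalent, jointly in the parameters, to a polynomial family containing only resonant monomials. This holds for every finite $k$ \cite{IY}. So there are $C^3$ local coordinates, denoted $(x,y,z)$ in this appendix, in which the \emph{time-reversed} flow is
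\[
\dot x=x(\lambda_1+O(xyz^3)),\qquad \dot y=-y(\lambda_2+O(xyz^3)),\qquad\dot z=-z(\lambda_3+O(xyz^3)).
\]
At $(K_h,0)$ we have $(\lambda_1,\lambda_2,\lambda_3)=(\lambda+\gamma,\lambda,g)$. Put $\beta_2=\lambda_2/\lambda_1$ and $\beta_3=\lambda_3/\lambda_1$, so that $0<\beta_3<\beta_2<1$.

Scale the chart so that the reversed homoclinic orbit leaves through $x=1$ and returns through $y=1$. For small $x>0$ and small $z$, the passage from $y=1$ to $x=1$ is
\[
(x,z)\mapsto\big(x^{\beta_2}(1+o(1)),\;z\,x^{\beta_3}(1+o(1))\big).
\]
The return from $x=1$ to $y=1$ has the form
\[
\bar x=\mu_1+A_1y+A_2z+o(|y|+|z|),\qquad\bar z=\mu_2+O(|y|+|z|).
\]
At $(K_h,0)$ the loop lies in the invariant plane and returns along the $y$-axis, so $\mu_1=\mu_2=0$.

\emph{The coefficients $A_1$ and $A_2$ are nonzero.} Use the original time, at $(K_h,0)$. For a variational solution along $\theta_0$, put
\[
\mathcal W=e^{\gamma\tau}(\theta_0'\,\delta\theta'-\theta_0''\,\delta\theta),\qquad\text{so that}\qquad
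\mathcal W'=e^{\gamma\tau}\theta_0'\,\delta K .
\]
The functional $\mathcal W(-\infty)$ vanishes on the solutions tangent to the manifold $x=0$. It is therefore proportional to $\delta\bar x$.

Along the $x$-axis, the slope $\delta z/\delta y$ of the invariant plane is $O(x)$ by smoothness. By invariance it is a multiple of $x^{\beta_2-\beta_3}$, so it vanishes. Thus the solution starting from $\partial_y$ has $\delta K=0$. It is transverse to the orbit, so $\mathcal W$ is a nonzero constant and $A_1\ne0$.

The solution starting from $\partial_z$ has $\delta K=k\,e^{g\tau}$ with $k\ne0$. It is $O(e^{g\tau})$ as $\tau\to+\infty$, and so $\mathcal W(+\infty)=0$ because $g<\lambda$. Hence
\[
\mathcal W(-\infty)=-k\int_{-\infty}^\infty e^{(\gamma+g)\tau}\theta_0'\,d\tau\ne0,
\]
and $A_2\ne0$.

\emph{The pair $(\mu_1,\mu_2)$ gives local coordinates for the parameters.} The derivative $\partial\mu_1/\partial K_*$ is a nonzero multiple of the Melnikov integral $\int e^{\gamma\tau}\theta_0'\,d\tau>0$. So $\mu_1=0$ is a curve parametrized by $\chi$. Differentiate its homoclinic orbits with respect to $\chi$ at $\chi=0$. The derivative of $K-K_*$ is
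\[
-e^{g\tau}\int_\tau^\infty e^{-gt}\theta_0'(t)\,dt ,
\]
which has exact order $e^{g\tau}$ as $\tau\to-\infty$. If $d\mu_2/d\chi$ vanished along the curve, the local equations would make it $O(|\tau|e^{\lambda\tau})$. Therefore $d\mu_2/d\chi\ne0$.

\emph{The horseshoe.} Choose a sign $\varsigma$ with $\varsigma A_1A_2<0$. For a small constant $\mu$ with the sign of $A_1$, the function
\[
\psi(X)=\mu+A_1X^{\beta_2}+\varsigma A_2X^{\beta_3}
\]
changes sign twice on $X>0$. Take $\mu_1=\mu\varepsilon^{\beta_2}$ and $\mu_2=\varsigma\varepsilon^{\beta_2-\beta_3}$. Here the exponents are evaluated at $(K_h,0)$; their variation with the parameters contributes only factors $1+o(1)$ as $\varepsilon\to0$. In the coordinates $x=\varepsilon X$ and $z=\mu_2Z$, the return map is
\[
\bar X=\varepsilon^{\beta_2-1}\big[\mu+A_1X^{\beta_2}+\varsigma A_2ZX^{\beta_3}+o(1)\big],\qquad\bar Z=1+o(1).
\]
Take two disjoint intervals around the zeros of $\psi$, times a sufficiently short interval around $Z=1$. Since $\beta_2<1$, each of these rectangles is stretched across both when $\varepsilon$ is small. So the return map and its inverse have positive topological entropy on a compact invariant set. By Katok's theorem \cite{Katok}, a $C^2$ surface diffeomorphism with this property has a hyperbolic horseshoe. \hfill$\Box$

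\section{Expanding Traps}
\label{app:lv}

\subsection{Fast Variables}

We prove Lemma~\ref{lem:fast}. Let $\Psi$ be the time-$T$ map of the reduced system, with trap $U$. Consider a thin tube around the graph of $h$ over the trajectories from $U$. There $\partial_fZ$ has a quadratic Lyapunov function depending smoothly on $w$. In the corresponding norm, $f-h(w)$ decays at a rate of order $1/s$ until it is $o(1)$. Gronwall's inequality then gives convergence of $w$ on $[0,T]$. This is Tikhonov's argument \cite{Tikh}.

The variational equations are
\[
\delta\dot w=V_w\delta w+V_f\delta f+o(1)|\delta|,\qquad
s\,\delta\dot f=Z_w\delta w+Z_f\delta f+o(1)|\delta| .
\]
The same Lyapunov function and Eqs.~(\ref{eq:passive}) show that $|\delta|$ stays bounded on $[0,T]$, relative to its initial value. After the initial layer they give $\delta f=Dh\,\delta w+o(1)$. Hence the $(w,f)$ components of the time-$T$ map converge in $C^1$ to $(\Psi(w),h(\Psi(w)))$. By Eqs.~(\ref{eq:passive}), passive variations grow by at most $o(1)$.

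The tube over $U$, times the ranges of the passive variables, is therefore mapped into its interior. Adjoin $\delta f-Dh\,\delta w$ and the passive variations to $\zeta^-$, with the maximum norm. The strict inequalities (\ref{eq:trap}) then hold for small $s$. \hfill$\Box$

\subsection{A Lotka-Volterra Attractor}

We prove Lemma~\ref{lem:lv} in four steps.

\emph{Step 1.} The suspension of Plykin's attractor \cite{Plykin} is a hyperbolic attractor of a flow in a solid torus in $\mathbb R^3$. A small neighborhood of it is an expanding trap of index one, with $\zeta^-$ comprising the stable and flow directions. Place the solid torus in $(0,\infty)\times\mathbb C$. Write points $K\in\mathbb C^2$ with $K_1\neq0$ as $e^{i\phi}(R,z)$, where $R>0$, and let $\phi$ be constant. After an invariant cutoff we obtain a smooth field $V$ on a ball in $\mathbb C^2$. It commutes with multiplication by $e^{i\phi}$ and has an expanding trap.

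\emph{Step 2.} Consider finite sums
\[
\psi(K)=\sum_j\pi_j\log(1+P_jK),
\]
where $\pi_j\in\mathbb C^2$ and the $P_j$ are real linear forms with $|P_jK|<1/2$ on the ball. Difference quotients in $P$ at $P=0$ approximate every nonconstant monomial. So these sums are $C^1$-dense modulo constants. Choose $\psi$ close to $iV$ plus a constant, and consider
\begin{equation}
\frac d{dt}\big[K+\varepsilon\psi(K)\big]=iK .
\label{eq:rot}
\end{equation}
This reads $\dot K=iK-\varepsilon D\psi(K)\,iK+O(\varepsilon^2)$. An integration by parts shows that the average of the first-order term in the rotating frame is $\varepsilon\bar V$, where
\[
\bar V(K)=-\frac i{2\pi}\int_0^{2\pi}e^{-it}\psi(e^{it}K)\,dt .
\]
The field $\bar V$ is $C^1$-close to $V$, so it has an expanding trap, with time $T$ say. The time-$2\pi$ map of Eq.~(\ref{eq:rot}) is $\mathrm{id}+2\pi\varepsilon\bar V+O(\varepsilon^2)$ in $C^2$. Its iterate of order $\lfloor T/2\pi\varepsilon\rfloor$ therefore converges in $C^1$ to the time-$T$ map of $\bar V$. Thus Eq.~(\ref{eq:rot}) has an expanding trap for small $\varepsilon$.

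\emph{Step 3.} Introduce one variable $w_j>0$ for each term of $\psi$:
\[
\dot w_j=\frac{w_j}s\,(1+P_jK-w_j),\qquad
\dot K=iK-\frac\varepsilon s\sum_j\pi_j(1+P_jK-w_j).
\]
The variable $K+\varepsilon\sum_j\pi_j\log w_j$ is slow, with derivative $iK$. With it held fixed, the fast rest point $w_j=1+P_jK$ is linearly stable for $\varepsilon=0$, and hence for small $\varepsilon$. The reduced equation is Eq.~(\ref{eq:rot}). Fix a small $\varepsilon$, and then a small $s$. Lemma~\ref{lem:fast} gives an expanding trap.

\emph{Step 4.} The four real components $K_l$ have velocities that are affine in $(K,w)$. Multiply the velocity of $K_l$ by $1+\varepsilon'K_l$. For small $\varepsilon'>0$ the trap persists. The positive variables $1+\varepsilon'K_l$ and $w_j$ now satisfy a Lotka-Volterra system, whose dimension we call $n_0$. \hfill$\Box$

\begin{thebibliography}{99}

\bibitem{SAC} Y. Sato, E. Akiyama, and J. P. Crutchfield, Stability and diversity in collective adaptation, Physica D \textbf{210}, 21 (2005); arXiv:nlin/0408039.

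\bibitem{SAF} Y. Sato, E. Akiyama, and J. D. Farmer, Chaos in learning a simple two-person game, Proc. Natl. Acad. Sci. USA \textbf{99}, 4748 (2002).

\bibitem{SC} Y. Sato and J. P. Crutchfield, Coupled replicator equations for the dynamics of learning in multiagent systems, Phys. Rev. E \textbf{67}, 015206(R) (2003).

\bibitem{HH} J. Hofbauer and E. Hopkins, Learning in perturbed asymmetric games, Games Econ. Behav. \textbf{52}, 133 (2005).

\bibitem{LC} D. S. Leslie and E. J. Collins, Individual Q-learning in normal form games, SIAM J. Control Optim. \textbf{44}, 495 (2005).

\bibitem{LPS} S. Leonardos, G. Piliouras, and K. Spendlove, Exploration-exploitation in multi-agent competition: convergence with bounded rationality, NeurIPS (2021).

\bibitem{HBP} A. Hussain, F. Belardinelli, and G. Piliouras, Beyond strict competition: approximate convergence of multi-agent Q-learning dynamics, IJCAI (2023).

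\bibitem{vSS} S. van Strien and C. Sparrow, Fictitious play in $3\times3$ games: chaos and dithering behaviour, Games Econ. Behav. \textbf{73}, 262 (2011); arXiv:0903.4847.

\bibitem{ADP} H. N. Alishah, P. Duarte, and T. Peixe, Asymptotic dynamics of Hamiltonian polymatrix replicators, arXiv:2102.12008.

\bibitem{Biel} J. Bielawski, T. Chotibut, F. Falniowski, M. Misiurewicz, and G. Piliouras, Unpredictable dynamics in congestion games: memory loss can prevent chaos, arXiv:2201.10992.

\bibitem{AFP} G. P. Andrade, R. Frongillo, and G. Piliouras, Learning in matrix games can be arbitrarily complex, COLT (2021).

\bibitem{GF} T. Galla and J. D. Farmer, Complex dynamics in learning complicated games, Proc. Natl. Acad. Sci. USA \textbf{110}, 1232 (2013).

\bibitem{CG} D. Chan and T. Galla, Complex dynamics in the Sherrington-Kirkpatrick game, arXiv:2607.02422.

\bibitem{Hof96} J. Hofbauer, Evolutionary dynamics for bimatrix games: a Hamiltonian system?, J. Math. Biol. \textbf{34}, 675 (1996).

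\bibitem{Sand} B. Sandstede, \emph{Verzweigungstheorie homokliner Verdopplungen}, Ph.D. thesis, University of Stuttgart (1993).

\bibitem{HS} A. J. Homburg and B. Sandstede, Homoclinic and heteroclinic bifurcations in vector fields, in \emph{Handbook of Dynamical Systems}, Vol. 3 (Elsevier, 2010).

\bibitem{KV} V. Kozlov and S. Vakulenko, On chaos in Lotka-Volterra systems: an analytical approach, Nonlinearity \textbf{26}, 2299 (2013).

\bibitem{BKS} H. F. Bohnenblust, S. Karlin, and L. S. Shapley, Solutions of discrete, two-person games, in \emph{Contributions to the Theory of Games}, Vol. 1 (Princeton University Press, 1950).

\bibitem{CYZ} S. Crovisier, D. Yang, and J. Zhang, Empirical measures of partially hyperbolic attractors, Commun. Math. Phys. \textbf{375}, 725 (2020).

\bibitem{LHM} M. Levi, F. C. Hoppensteadt, and W. L. Miranker, Dynamics of the Josephson junction, Quart. Appl. Math. \textbf{36}, 167 (1978).

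\bibitem{IY} Yu. S. Ilyashenko and S. Yu. Yakovenko, Finitely-smooth normal forms of local families of diffeomorphisms and vector fields, Russian Math. Surveys \textbf{46}(1), 1 (1991).

\bibitem{Katok} A. Katok, Lyapunov exponents, entropy and periodic orbits for diffeomorphisms, Publ. Math. IH\'ES \textbf{51}, 137 (1980).

\bibitem{Tikh} A. N. Tikhonov, Systems of differential equations containing small parameters in the derivatives, Mat. Sbornik \textbf{31}, 575 (1952).

\bibitem{Plykin} R. V. Plykin, Sources and sinks of A-diffeomorphisms of surfaces, Math. USSR Sbornik \textbf{23}, 233 (1974).

\end{thebibliography}

\end{document}
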